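# Co-occurrence and species discovery in infinite joint species distribution models

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite joint species distribution models allow ecologists to forecast the discovery of new species while accounting for co-occurrence. The expected number of discoveries does not involve the correlations between species, and its distribution is Poisson when they vanish. This article determines when the correlations matter. For the TRACE model with Gaussian factor loadings of variance $\psi$, the number of species found in $n$ samples is asymptotically Poisson if and only if $\psi\le1$, whatever the number of factors. For $\psi>1$ its variance grows as the power $2-\psi^{-1/2}$ of its mean, up to an explicit logarithmic factor, and the standardized count converges to a normal law with variance $1/2$. For power-law communities with correlations bounded away from one, we obtain a complete division into Poisson, normal and stable regimes, governed by the largest correlation. The same thresholds decide whether Poisson prediction intervals for new species are asymptotically exact or have coverage tending to zero.

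## 1 Introduction

Biodiversity surveys record which species are present in each of $n$ samples, giving indicators $y_{ij}$ for sample $i$ and species $j$. Two summaries guide the decision to continue sampling. One is the number $p_n^*$ of distinct species found so far. The other is the number $\Delta_{m|n}=p^*_{n+m}-p_n^*$ that $m$ further samples would add.

Stolf and Dunson (2024) introduced TRACE, a multivariate probit model with unboundedly many species, in which a correlation matrix $\Sigma$ describes dependence within a sample. Their Theorem 3 shows that $E(p_n^*)$ does not involve $\Sigma$, and that $p_n^*$ is Poisson if $\Sigma=I$. They also suggest introducing dependence into the three-parameter Indian buffet process (IBP) of Teh and Görür (2009), whose accumulation curves follow a power law.

This raises a basic question: does co-occurrence affect species discovery in a long survey? Late discoveries are rare species, and Gaussian extremes are asymptotically independent, which suggests that it does not. On the other hand, one unusually favorable sample could reveal many rare species at once.

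Existing theory does not decide between these effects. Limit theorems for species counts go back to Karlin (1967), where each observation is a single individual. For incidence data, the usual models make species conditionally independent given their occurrence probabilities. This holds in ecology (Colwell et al., 2012) and in Bayesian nonparametrics (Teh and Görür, 2009; Masoero et al., 2022; Camerlenghi et al., 2024; Stolf et al., 2026). In the latter models the number of new species is Poisson, or a Poisson mixture over a variable shared by the whole survey. Mazzolini et al. (2026) also obtain overdispersion from latent variables shared by a whole realization. Eriksson (2026) allows dependence within samples and proves risk and concentration bounds when the number of species per sample is bounded. He lists the limiting distribution of the prediction error under such dependence as open.

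We answer the question for factor correlation structures, both in TRACE and in its power-law extension. The factors are drawn afresh for every sample, and the number of species per sample is unbounded. To our knowledge, these are the first sharp thresholds and limit laws for species discovery in this setting.

Several ingredients have precedents. The exponent $(1-r)/(1+r)$ below is familiar from the normal comparison method of Berman (1964). A passage from normal to stable limits, with variance $1/2$ at the critical point, occurs in the random energy model (Bovier et al., 2002, Theorem 1.4; see also Ben Arous et al., 2005). Our proofs use the projection method of Hoeffding (1948) and inequalities of Nelson (1973) and Ehrhard (1983).

## 2 Modeling framework and results

### 2.1 Model specification

We consider the model without covariates. Write $u_j=-\alpha_j$ for the negative of the intercept of species $j$, and let

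$$
y_{ij}=\mathbb 1(\varepsilon_{ij}>u_j),\qquad \varepsilon_{ij}=h_j^\top\xi_i+(1-|h_j|^2)^{1/2}\zeta_{ij}. \tag{1}
$$

The variables $\xi_i\sim N_k(0,I)$ and $\zeta_{ij}\sim N(0,1)$ are all independent. The loadings $h_j$ are independent draws from a distribution $Q$ on the open unit ball of $\mathbb R^k$, and are independent of the intercepts. Thus $\sigma_{jj'}=h_j^\top h_{j'}$ for $j\ne j'$. Species $j$ has occurrence probability $\pi_j=\bar\Phi(u_j)$, where $\bar\Phi=1-\Phi$.

The $u_j$ form a Poisson process with intensity $w(u)$. We study two choices.

* **TRACE.** Here $w(u)=\gamma e^{u-1/2}$, and we set $\theta=0$.
* **Three-parameter IBP.** Here $w$ is such that the $\pi_j$ have intensity $c_0\pi^{-1-\theta}(1-\pi)^{\omega+\theta-1}$ on $(0,1)$, with $0\le\theta<1$ and $\omega>-\theta$. The constant $c_0$ makes the expected number of species per sample equal to $\gamma$.

Let $Y$ be the collection of nonzero columns in the first $n$ samples, and let $D_n=E(p_n^*)$, which does not depend on $Q$. Throughout, the hyperparameters and $Q$ are fixed, and probabilities refer to the joint law of the species and the samples.

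The following elementary proposition connects the first intensity with the original construction of TRACE.

**Proposition 1.** *Consider (1) with $p$ species and independent $\alpha_j\sim N(\mu_p,\tau_p^2)$, where $\tau_p^2=2\log p$ and $\mu_p=(1+\tau_p^2)^{1/2}\Phi^{-1}\{\gamma/(\gamma+p)\}$. For fixed $n$, as $p\to\infty$, the law of $Y$ converges to its law under $w(u)=\gamma e^{u-1/2}$. Under this intensity,*

$$
D_n\sim\gamma\exp\{(2\log n)^{1/2}-1/2\},\qquad n\to\infty .
$$

For the three-parameter IBP, $D_n$ has order $\log n$ if $\theta=0$ and order $n^\theta$ if $\theta>0$ (Teh and Görür, 2009).

We measure the effect of dependence by the total variation distance

$$
\delta_n=d_{\rm TV}\{\mathcal L(p_n^*),\mathrm{Poi}(D_n)\},
$$

which is zero when $\Sigma=I$.

### 2.2 Gaussian factor loadings

A standard way to generate $\Sigma$ is to rescale $\Lambda\Lambda^\top+I$ to unit diagonal, where $\Lambda$ has independent normal entries. This gives

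$$
h_j=\lambda_j/(1+|\lambda_j|^2)^{1/2},\qquad \lambda_j\sim N_k(0,\psi I). \tag{2}
$$

**Theorem 1.** *Consider TRACE with loadings (2), for any $k\ge1$ and $\psi>0$. There is a constant $C=C(\gamma,k,\psi)>0$ such that, as $n\to\infty$,*

$$
\mathrm{var}(p_n^*)-D_n\sim C\,D_n^{\,2-\psi^{-1/2}}(\log n)^{-5/4}.
$$

*(i) If $\psi\le1$, then $\delta_n\to0$.*

*(ii) If $\psi>1$, then $\delta_n\to1$ and, with $s_n^2=\mathrm{var}(p_n^*)$,*

$$
(p_n^*-D_n)/s_n\to N(0,1/2)\quad\text{in distribution}.
$$

The threshold does not depend on $\gamma$ or on the number of factors. The factor scenario in the simulations of Stolf and Dunson (2024) uses standard normal loadings, so after rescaling it lies exactly at the threshold.

The limiting variance in (ii) has a simple interpretation. Half of the variance comes from factor values so extreme that they are unlikely to occur in any of the $n$ samples. Normal intervals based on the exact variance are therefore too wide by a factor of $2^{1/2}$. In the random energy model this happens at a single temperature, whereas here it happens for every $\psi>1$.

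The next proposition shows that the threshold is tied to the growth rate of TRACE, which lies between logarithmic and polynomial.

**Proposition 2.** *Consider the three-parameter IBP with loadings (2). If $\theta=0$, then $\delta_n\to0$ for every $\psi>0$. If $0<\theta<1/2$, then the conclusions of Theorem 1(ii) hold for every $\psi>0$.*

### 2.3 Bounded correlations and power laws

We now let $Q$ be arbitrary, subject to

$$
r=\max\{|h|^2:h\in\mathrm{supp}\,Q\}\in(0,1). \tag{3}
$$

The number $r$ is the right endpoint of the distribution of $\sigma_{jj'}$. The common correlation model with $\rho>0$ has $r=\rho$. Define

$$
\theta_1=\frac{1-r}{1+r},\qquad \theta_2=\frac1{1+r},\qquad \kappa=1+\frac{1-\theta}{r\theta}\quad(\theta>0).
$$

**Theorem 2.** *Consider TRACE or the three-parameter IBP, and assume (3).*

*(i) If $\theta\le\theta_1$, then $\delta_n\to0$. This includes TRACE for every such $Q$.*

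*(ii) If $\theta_1<\theta\le\theta_2$, then $(p_n^*-D_n)/s_n\to N(0,1)$ in distribution, for a sequence $s_n=n^{\theta-\theta_1/2+o(1)}$. When $\theta<\theta_2$ one can take $s_n^2=\mathrm{var}(p_n^*)$.*

*(iii) If $\theta>\theta_2$, then $1<\kappa<2$ and $p_n^*$ has infinite variance. For a sequence $s_n=n^{1/\kappa+o(1)}$, the ratio $(p_n^*-D_n)/s_n$ converges in distribution to the mean-zero stable law with Lévy measure $\kappa x^{-1-\kappa}dx$ on $(0,\infty)$.*

*In cases (ii) and (iii), $\delta_n\to1$.*

The regime, the exponent and the limit law depend on $Q$ only through $r$. A small but positive fraction of strongly correlated species can therefore determine all three. For example, when $\theta=3/4$ the Poisson approximation holds for $r\le1/7$, and normality fails for $r>1/3$. In the stable regime, a few exceptionally rich samples drive the fluctuations.

### 2.4 Prediction of new species

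We call the cases above with $\delta_n\to0$ the Poisson regimes. The others are the overdispersed regimes, each with its scale $s_n$.

**Theorem 3.** *Let $n\to\infty$ with $m/n$ converging to a positive finite limit.*

*(i) In each Poisson regime,*

$$
E\big[d_{\rm TV}\{\mathcal L(\Delta_{m|n}\mid Y),\mathrm{Poi}(D_{n+m}-D_n)\}\big]\to0 .
$$

*(ii) In each overdispersed regime, $\Delta_{m|n}-(D_{n+m}-D_n)=O_P(s_n+s_{n+m})$. Any interval computed from $Y$ and the model, with length bounded by a deterministic sequence that is $o(s_{n+m})$, contains $\Delta_{m|n}$ with probability tending to zero. In particular, this holds for central Poisson prediction intervals of any fixed level.*

Below the thresholds, the posterior predictive distribution is asymptotically the one obtained by ignoring $\Sigma$. Above them, no predictor attains Poisson accuracy, because the error is caused by the factors of future samples.

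## 3 Discussion

Co-occurrence never changes the expected accumulation curve, but it can change the order of the uncertainty around that curve. In TRACE this requires correlations arbitrarily close to one, and Gaussian loadings supply enough of them exactly when $\psi>1$. In power-law communities, moderate correlations suffice.

The results have some limits. We let $p\to\infty$ before $n\to\infty$, and we do not cover Gaussian loadings with $\theta\ge1/2$. The expansions behind Theorem 1 are in powers of $\log n$, so it should not be read as a numerical approximation for small surveys with many factors. Our statements average over the prior on species, and do not settle the distribution-free problem of Eriksson (2026).

# Supplementary materials

## S.1 Proofs

### S.1.1 Notation and a linear approximation

Positive constants $C$ and $c$ depend on the model and may change between occurrences. Define $b=b_n$ by $\bar\Phi(b)=1/n$. Then $n\sim(2\pi)^{1/2}be^{b^2/2}$ and $b=(2\log n)^{1/2}+o(1)$. We use the fact that $\bar\Phi(u)e^{u^2/2}$ is decreasing.

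Both intensities satisfy

$$
\int_{-\infty}^1w(u)\,du<\infty,\qquad \sup_{u\ge1}|(\log w)'(u)-\theta u|<\infty. \tag{S.1}
$$

For the three-parameter IBP, $w(b)/b$ has order $n^\theta$.

For $s=(u,h)$, put $dM=w(u)\,du\,Q(dh)$, $\pi=\bar\Phi(u)$ and

$$
q_s(x)=\bar\Phi\Big\{\frac{u-h^\top x}{(1-|h|^2)^{1/2}}\Big\},\qquad f_n(x)=\int(1-\pi)^{n-1}q_s(x)\,dM .
$$

Functions of $x$ are treated as random variables by evaluating them at $\xi\sim N_k(0,I)$, and $\|\cdot\|_t$ is the $L^t$ norm. We have $E(q_s)=\pi$ and $E(f_1)=\gamma$. Since $n\pi(1-\pi)^{n-1}\le1-(1-\pi)^n$, we also have $E(f_n)\le D_n/n$.

Nelson's (1973) inequality states that $\|E\{g(Z)\mid Z'\}\|_t\le\|g(Z)\|_{1+\rho^2(t-1)}$ for $t\ge1$, when $(Z,Z')$ is standard bivariate normal with correlation $\rho$. Taking $g=\mathbb 1_{(u,\infty)}$ and $\rho=|h|$ gives

$$
\|q_s\|_t\le\pi^{1/\{1+(t-1)|h|^2\}}. \tag{S.2}
$$

Given the factors, the marking theorem for Poisson processes shows that $p_n^*$ is Poisson with mean

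$$
L_n=\int\Big[1-\prod_{i=1}^n\{1-q_s(\xi_i)\}\Big]dM .
$$

Hence $\mathrm{var}(p_n^*)=D_n+\mathrm{var}(L_n)$ and $E(p_n^*-L_n)^2=D_n$. Define $R_n$ by

$$
L_n-D_n=S_n+R_n,\qquad S_n=\sum_{i=1}^n\{f_n(\xi_i)-E(f_n)\}.
$$

**Lemma 1.** *For $n\ge4$,*

$$
\|R_n\|_2\le CD_n\int n^{-(1-|h|^2)/(1+|h|^2)}Q(dh).
$$

*Proof.* Fix $s$, let $v=\mathrm{var}(q_s)$, and expand the product in the centered variables $q_s(\xi_i)-\pi$. The constant and linear terms integrate to $D_n+S_n$. The other terms are orthogonal, and their total variance is

$$
\sum_{l=2}^n\binom nl v^l(1-\pi)^{2(n-l)}\le\binom n2v^2\{(1-\pi)^2+v\}^{n-2}\le n^2v^2e^{-n\pi/2}.
$$

The last step uses $(1-\pi)^2+v=E(1-q_s)^2\le1-\pi$. Minkowski's inequality and (S.2) give

$$
\|R_n\|_2\le n\int\pi^{2/(1+|h|^2)}e^{-n\pi/4}\,dM .
$$

Finally, $(n\pi)^ae^{-n\pi/4}\le C\{1-(1-\pi)^n\}$ uniformly over $1\le a\le2$. ∎

In each regime we verify one of the following two conditions.

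**(P)** $\mathrm{var}(L_n)=o\{w(b)/b\}$.

**(O)** $S_n/s_n$ converges to a nondegenerate normal or stable law, and $\|R_n\|_2+D_n^{1/2}=o(s_n)$.

The Hellinger affinity between $\mathrm{Poi}(x)$ and $\mathrm{Poi}(y)$ is $\exp\{-(x^{1/2}-y^{1/2})^2/2\}$, so

$$
d_{\rm TV}\{\mathrm{Poi}(x),\mathrm{Poi}(y)\}\le|x-y|/y^{1/2}. \tag{S.3}
$$

Restricting the defining integrals to $b\le u\le b+1/b$ gives, for $m$ of order $n$,

$$
\min(D_n,\,D_{n+m}-D_n)\ge c\,w(b)/b. \tag{S.4}
$$

Thus (P) implies $\delta_n\le\{\mathrm{var}(L_n)/D_n\}^{1/2}\to0$.

Under (O), $(p_n^*-D_n)/s_n$ has the same limit as $S_n/s_n$. That limit is continuous, while $\mathrm{Poi}(D_n)$ concentrates within $o(s_n)$ of $D_n$. Thus (O) implies $\delta_n\to1$.

### S.1.2 Proof of Proposition 1

Let $w_p(u)=p\tau_p^{-1}\phi\{(u+\mu_p)/\tau_p\}$. Mills' ratio gives $w_p(0)\to\gamma e^{-1/2}$ and $\mu_p/\tau_p^2\to-1$. Hence $w_p\to w$ pointwise, as in the proof of Theorem 3 of Stolf and Dunson (2024). Also $w_p(u)\le C(e^{u/2}+e^{2u})$ for large $p$.

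The integral of $q_s(\xi_i)$ against this bound has finite mean, so it is almost surely finite. Given the factors, the $p$ columns are independent and identically distributed. By dominated convergence, $p$ times the conditional probability of a nonzero pattern $y\in\{0,1\}^n$ tends to

$$
\int\prod_i q_s(\xi_i)^{y_i}\{1-q_s(\xi_i)\}^{1-y_i}dM .
$$

The counts of nonzero patterns therefore converge to independent Poisson variables with these means. This is their conditional law in the infinite model.

For the second claim,

$$
D_n/w(b)=\int e^x\{1-\Phi(b+x)^n\}\,dx .
$$

The term in braces tends to $\mathbb 1(x<0)$ for $x\neq0$ and is at most $\min(1,e^{-bx})$. Hence $D_n\sim w(b)$. ∎

### S.1.3 Proof of Theorem 1 and Proposition 2

Assume (2) and $\theta<1/2$. By rotational invariance, $\int q_{(u,h)}(x)Q(dh)$ depends on $x$ only through $z=|x|$. Denote it by $P(u,z)$.

**Lemma 2.** *For $u>0$ and $z\ge0$, let*

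$$
A=z^2-u^2+1/\psi,\qquad J=\tfrac12\{(A^2+4u^2/\psi)^{1/2}-A\}.
$$

*Then $P(u,z)\le e^{-J/2}$. If $u\to\infty$ and $z-u\to0$, then $P(u,z)\sim Cu^{-k/2}e^{-J/2}$, where $C$ depends only on $k$ and $\psi$.*

*Proof.* Take $x$ along the first axis. Write $\lambda=(\lambda_1,\dots,\lambda_k)$ for a generic loading, and set

$$
\rho^2=1+\lambda_2^2+\dots+\lambda_k^2,\qquad T(t)=u(1+\psi t^2)^{1/2}-\psi^{1/2}zt,\qquad H(t)=t^2+T(t)_+^2 .
$$

The substitution $\lambda_1=\rho\psi^{1/2}t$ gives

$$
P(u,z)=E\int\rho\,\phi(\rho t)\,\bar\Phi\{\rho T(t)\}\,dt=(2\pi)^{-1/2}E\int\rho\,e^{-\rho^2H(t)/2}\mathcal M\{\rho T(t)\}\,dt. \tag{S.5}
$$

Here $\mathcal M(y)=\bar\Phi(y)e^{y_+^2/2}\le\min(1,1/y_+)$, and $y\mathcal M(y)\to(2\pi)^{-1/2}$ as $y\to\infty$.

Since $T_+^2$ is convex, $H$ has a unique minimizer $t_*$, and $H(t_*+a)\ge H_*+a^2$ with $H_*=H(t_*)$. Moreover $T_*=T(t_*)>0$. Otherwise $H'(t_*)=0$ would force $t_*=0$, whereas $T(0)=u>0$.

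We show that $H_*=J$. Put $v=(1+\psi t_*^2)^{1/2}$ and $d=z-u\psi^{1/2}t_*/v$. Then

$$
T'(t_*)=-\psi^{1/2}d,\qquad T_*=u/v-\psi^{1/2}t_*d,
$$

and $H'(t_*)=0$ reads $t_*=\psi^{1/2}dT_*$. It follows that

$$
u/v=T_*(1+\psi d^2),\qquad H_*=T_*^2(1+\psi d^2),\qquad z=d(1+\psi H_*).
$$

Substituting into $u^2=(u/v)^2+(z-d)^2$ gives

$$
u^2=H_*+\frac{\psi H_*z^2}{1+\psi H_*}.
$$

Equivalently, $A=u^2/(\psi H_*)-H_*$, whose positive solution is $H_*=J$. The upper bound now follows from (S.5), using $\mathcal M\le1$ and $\rho\ge1$.

Now let $u\to\infty$ and $z-u\to0$. Then $A=o(u)$, so

$$
J\sim u\psi^{-1/2},\qquad d\to\psi^{-1/2},\qquad t_*\sim T_*\sim(J/2)^{1/2}.
$$

Since $T''(t)=u\psi(1+\psi t^2)^{-3/2}$, we have $T'\to-1$ and $TT''\to2$ uniformly at bounded distance from $t_*$. Hence $H''\to8$ there, and $H(t_*+a)-J\to4a^2$.

By convexity, $T(t_*+a)\ge T_*-2|a|$ for large $u$. Considering $|a|\le T_*/4$ and $|a|>T_*/4$ separately gives

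$$
T_*\,\mathcal M\{\rho T(t_*+a)\}\le2+4|a| .
$$

Weight the law of $(\lambda_2,\dots,\lambda_k)$ by $e^{-(\rho^2-1)J/2}$. The total mass is $(1+\psi J)^{-(k-1)/2}$. Under the normalized law, $\rho^2$ is distributed as $1+\psi\chi^2_{k-1}/(1+\psi J)$, which tends to one. Dominated convergence in (S.5) gives

$$
P(u,z)\sim\frac{(1+\psi J)^{-(k-1)/2}e^{-J/2}}{2\pi T_*}\int e^{-2a^2}da,
$$

which has the stated form. ∎

Let $\chi(z)$ be the density of $|\xi|$, proportional to $z^{k-1}e^{-z^2/2}$. Define

$$
W_u(z)=P(u,z)\chi(z)^{1/2},\qquad K(u)=u^{-1/2}\exp\{-u^2/4-u/(2\psi^{1/2})\},
$$

with $W_u(z)=0$ for $z\le0$.

**Lemma 3.** *As $u\to\infty$, the ratio $W_u(u+tu^{-1/2})/K(u)$ converges to $C\exp(-\psi^{1/2}t^2/4)$, locally uniformly in $t$. For large $u$ it is at most $Ce^{-c|t|}$ for all $t$.*

*Proof.* The definitions of $A$ and $J$ give the identity

$$
\frac J2+\frac{z^2}4=\frac{u^2}4+\frac u{2\psi^{1/2}}-\frac1{4\psi}+B,\qquad B=\frac{(A^2+4u^2/\psi)^{1/2}-2u\psi^{-1/2}}4 .
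$$

Put $z=u+tu^{-1/2}$. For bounded $t$ we have $A=2tu^{1/2}+O(1)$, so $B\to\psi^{1/2}t^2/4$. Lemma 2 then gives the limit.

For all $z>0$ and $u\ge1$, we have $|A|\ge|t|u^{1/2}-1/\psi$. Therefore

$$
B\ge c\min(A^2/u,|A|)\ge c|t|-C .
$$

If $|t|\le u^{1/4}$, the asymptotic part of Lemma 2 holds uniformly and bounds the ratio by $Ce^{-B}$. Otherwise, the upper bound in Lemma 2 bounds it by $Cz^{(k-1)/2}u^{1/2}e^{-B}\le C|t|^{2k}e^{-B}$. ∎

*The second moment.* Write $f_n(x)=F_n(|x|)$, and define

$$
V_n(z)=n^{1/2}F_n(z)\chi(z)^{1/2}=n^{1/2}\int\Phi(u)^{n-1}W_u(z)w(u)\,du .
$$

Let $\ell_n=w(b)b^{-1}\exp\{-b/(2\psi^{1/2})\}$. We claim that

$$
\sup_zV_n(z)\le C\ell_n,\qquad \frac{V_n(b+tb^{-1/2})}{\ell_n}\to Ce^{-\psi^{1/2}t^2/4}\quad\text{in }L^2(dt). \tag{S.6}
$$

The range $u\le b/2$ is negligible in both norms. Indeed, for large $n$, on that range $\Phi(u)^{n-1}\le\exp(-n^{1/2})$ and $W_u\le\chi^{1/2}$, and the integral of $w$ is $O(n)$.

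On $u>b/2$, substitute $u=b+y/b$. We have $n^{1/2}w(b)K(b)/b\sim C\ell_n$, and by (S.1),

$$
\Phi(u)^{n-1}\frac{w(u)K(u)}{w(b)K(b)}\to\exp\{-e^{-y}-(1/2-\theta)y\}.
$$

For large $n$, the left side is bounded by an integrable function of $y$:

* For $y\ge0$ it is at most $e^{-cy}$, because $\theta<1/2$.
* For $y<0$ we have $3|y|/4\le(b^2-u^2)/2\le|y|$. Hence $n\bar\Phi(u)\ge e^{3|y|/4}$, and the left side is at most $C\exp(|y|-e^{3|y|/4}/2)$.

By Lemma 3, the functions $t\mapsto W_u(b+tb^{-1/2})/K(u)$ are bounded in both norms, uniformly over $u>b/2$. For fixed $y$ they converge in $L^2$ to $Ce^{-\psi^{1/2}t^2/4}$. Minkowski's inequality and dominated convergence prove (S.6). Consequently,

$$
v_n:=nE(f_n^2)=\int V_n(z)^2dz\sim C\ell_n^2b^{-1/2}=Cw(b)^2b^{-5/2}e^{-b\psi^{-1/2}}. \tag{S.7}
$$

*The remainder.* Let $X=1+2|\lambda|^2=(1+|h|^2)/(1-|h|^2)$. We have $\log n\ge b^2/2$ and

$$
\frac{b^2}{2X}+\frac{2X}{9\psi}\ge\frac{2b}{3\psi^{1/2}},\qquad E\exp\Big(\frac{2X}{9\psi}\Big)<\infty .
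$$

Lemma 1 therefore gives $\|R_n\|_2\le CD_n\exp\{-2b/(3\psi^{1/2})\}$.

For both intensities $D_n=O\{bw(b)\}$. Thus $\|R_n\|_2=o(v_n^{1/2})$ and $n\{E(f_n)\}^2\le D_n^2/n=o(v_n)$. It follows that $\mathrm{var}(L_n)\sim v_n$.

*The limit law.* Let $I_n=\{z>0:n\chi(z)\ge b^{3/4}\}$. This is an interval, because $\chi$ is log-concave. Its lower endpoint is zero if $k=1$ and $O(n^{-c})$ otherwise. Its upper endpoint is $z_n=b+O(b^{-1}\log b)$. Hence

$$
n\,\mathrm{pr}(|\xi|\notin I_n)\le O(b^{3/4}n^{-c})+Cn\chi(z_n)/z_n\to0 .
$$

By the Cauchy–Schwarz inequality, $nE(f_n;|\xi|\notin I_n)=o(v_n^{1/2})$. We may therefore replace $f_n$ by $f_n\mathbb 1(|\xi|\in I_n)$ in $S_n$.

On $I_n$, (S.6) and (S.7) give

$$
F_n^2=\frac{V_n^2}{n\chi}\le C\ell_n^2b^{-3/4}\le Cv_nb^{-1/4},
$$

so the truncated summands satisfy Lindeberg's condition. Finally, $b^{1/2}(z_n-b)\to0$ and the limit in (S.6) is even. Therefore

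$$
\frac{nE(f_n^2;|\xi|\in I_n)}{v_n}=\frac{\int_{I_n}V_n^2}{\int V_n^2}\to\frac12 ,
$$

and $S_n/v_n^{1/2}\to N(0,1/2)$.

*Conclusion.* For TRACE, $D_n\sim w(b)=\gamma e^{b-1/2}$, so (S.7) is the stated variance formula. It gives (P) if $\psi\le1$. If $\psi>1$, it gives $D_n=o(v_n)$, and hence (O) with $s_n^2\sim v_n$.

For the three-parameter IBP with $\theta=0$, we have $v_n\to0$, which gives (P). If $0<\theta<1/2$, then $v_n=n^{2\theta+o(1)}$, which gives (O). ∎

### S.1.4 Proof of Theorem 2

*Moment bounds.* Define

$$
\eta(t)=\{1+r(t-1)\}^{-1},\qquad g(t)=1/t-\eta(t).
$$

Then $\eta(2)=\theta_2$, $\eta(\kappa)=\theta$ and $g(2)=-\theta_1/2$. Differentiation shows that $g$ is strictly decreasing on $[1,1+r^{-1/2}]$, which contains $2$ in its interior.

By (S.2), $\|q_s\|_t\le\pi^{\eta(t)}$. For $\theta>0$, Minkowski's inequality gives

$$
n^{1/t}\|f_n\|_t\le n^{1/t}\int\pi^{\eta(t)}(1-\pi)^{n-1}dM\le Cn^{\theta+g(t)}\qquad(1\le t<\kappa), \tag{S.8}
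$$

$$
n^{1/t}\|f_1-f_n\|_t\le n^{1/t}\int\pi^{\eta(t)}\min(1,n\pi)\,dM\le Cn^{\theta+g(t)}\qquad(t>\kappa), \tag{S.9}
$$

where $C$ may depend on $t$. For all $\theta$, Lemma 1 gives

$$
\|R_n\|_2\le CD_nn^{-\theta_1}. \tag{S.10}
$$

*A lower bound.* Choose $h_0\in\mathrm{supp}\,Q$ with $|h_0|^2=r$, and fix $0<a<r^{-1/2}$. As $U\to\infty$, the unit ball centered at $aUh_0/r^{1/2}$ has Gaussian probability $\exp[-\{a^2+o(1)\}U^2/2]$. Uniformly for $x$ in that ball,

$$
\int_{u\ge U}q_s(x)\,dM\ge\exp\Big[\Big\{\theta-\frac{(1-ar^{1/2})^2}{1-r}-o(1)\Big\}\frac{U^2}2\Big]. \tag{S.11}
$$

To see this, restrict the integral to $u\le U+1$ and $|h-h_0|<\epsilon$. By (S.1), this set has $M$-measure $\exp\{\theta U^2/2+O(U)\}$. On it, the argument of $\bar\Phi$ in $q_s(x)$ is

$$
U\{(1-ar^{1/2})(1-r)^{-1/2}+O(\epsilon)\}+O(1).
$$

Letting $U\to\infty$ and then $\epsilon\to0$ proves (S.11).

**Lemma 4.** *If $\theta>0$, then $\mathrm{pr}(f_1>y)$ is regularly varying at infinity with index $-\kappa$.*

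*Proof.* By (S.8), $f_1$ has moments of every order below $\kappa$. Take $a=\{1-\theta(1-r)\}/r^{1/2}$ in (S.11). The constant in braces becomes $\theta\{1-\theta(1-r)\}=a^2/\kappa$. These two facts give

$$
\mathrm{pr}(f_1>y)=y^{-\kappa+o(1)}.
$$

Let $\Omega(z)=\int_{-\infty}^zw(u)\,du$. Then

$$
f_1(x)=E\,\Omega\{h^\top x+(1-|h|^2)^{1/2}\zeta\},
$$

where $h\sim Q$ and $\zeta\sim N(0,1)$ are independent. Define $\tilde f$ in the same way from $\tilde\Omega(z)=(c_0/\theta)\bar\Phi(z)^{-\theta}$. It is finite because $\theta<1$.

We have $\Omega\sim\tilde\Omega$ at infinity, and both are bounded on left half-lines. Hence, for each $\epsilon>0$,

$$
|f_1-\tilde f|\le\epsilon\tilde f+C_\epsilon .
$$

So $\mathrm{pr}(\tilde f>y)=y^{-\kappa+o(1)}$, and it suffices to prove regular variation for $\tilde f$.

Since $\bar\Phi$ is log-concave, $\tilde\Omega$ is log-convex. By Hölder's inequality, so is $\tilde f$. Ehrhard's (1983) inequality states that $\Phi^{-1}\{\mathrm{pr}(\xi\in\cdot)\}$ is concave along Minkowski combinations of convex sets. Applying it to sublevel sets, as in Paouris and Valettas (2018), shows that

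$$
G(t)=\Phi^{-1}\{\mathrm{pr}(\log\tilde f\le t)\}
$$

is concave for large $t$.

The tail estimate gives $G(t)\sim(2\kappa t)^{1/2}$. Because the right derivative $G'$ is monotone, the monotone density theorem (Bingham et al., 1987, Theorem 1.7.2) gives $G'(t)\sim\{\kappa/(2t)\}^{1/2}$. Thus

$$
-\frac d{dt}\log\bar\Phi\{G(t)\}\sim G(t)G'(t)\to\kappa .
$$

Integrating over intervals of fixed length proves the lemma. ∎

For $\theta>0$, choose $a_n$ with $n\,\mathrm{pr}(f_1>a_n)\to1$. Then $a_n=n^{1/\kappa+o(1)}$, and $1/\kappa=\theta+g(\kappa)$.

*Case $\theta=0$.* For every $\epsilon\in(0,\theta_2)$ we have $\int\pi^\epsilon dM<\infty$ and $\pi^{\theta_2-\epsilon}(1-\pi)^{n-1}\le Cn^{\epsilon-\theta_2}$. Hence $n\|f_n\|_2^2\le n^{-\theta_1+o(1)}$. With (S.10), this gives $\mathrm{var}(L_n)\to0$, and (P) holds.

*Case $0<\theta\le\theta_1$.* We sharpen (S.2) to include the endpoint. The quantity $\|q_s\|_2^2$ is the probability that two standard normal variables with correlation $|h|^2\le r$ both exceed $u$. For $u\ge1$ and $x,y\ge0$, their density at $(u+x,u+y)$ is at most

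$$
C\exp[-\{u^2+u(x+y)\}/(1+r)].
$$

Integrating gives $\|q_s\|_2\le Cu^{\theta_2-1}\pi^{\theta_2}$ for $u\ge1$.

The factor $u^{\theta_2-1}$ tends to zero, and any fixed range $u\le u_0$ contributes an exponentially small amount to $\|f_n\|_2$. So (S.8) improves to

$$
n\|f_n\|_2^2=o(n^{2\theta-\theta_1})=o(n^\theta).
$$

With (S.10), this gives (P).

*Case $\theta_1<\theta<\theta_2$.* Here $\kappa>2$. Use (S.11) with $U=b$ and $a=2r^{1/2}/(1+r)$, noting that $(1-\pi)^{n-1}\ge e^{-1}$ for $u\ge b$. Since

$$
a^2+\frac{2(1-ar^{1/2})^2}{1-r}=\frac2{1+r},
$$

we obtain $nE(f_n^2)\ge n^{2\theta-\theta_1-o(1)}$. Together with (S.8) and $n\{E(f_n)\}^2\le Cn^{2\theta-1}$, this gives

$$
\mathrm{var}(S_n)=n^{2\theta-\theta_1+o(1)}.
$$

For $t$ slightly above $2$ we have $t<\kappa$ and $g(t)<g(2)$, so (S.8) gives Lyapunov's condition. Thus $S_n$ is asymptotically normal. Both $\|R_n\|_2=O(n^{\theta-\theta_1})$ and $D_n^{1/2}=O(n^{\theta/2})$ are of smaller order than its standard deviation. Hence (O) holds with $s_n^2=\mathrm{var}(p_n^*)\sim\mathrm{var}(S_n)$.

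*Case $\theta=\theta_2$.* Here $\kappa=2$. Taking $t$ slightly above $2$ in (S.9) and applying Markov's inequality gives

$$
n\,\mathrm{pr}(f_1-f_n>\epsilon a_n)\to0\qquad(\epsilon>0).
$$

Put $X_n=f_n\mathbb 1(f_1\le a_n)$ and $s_n^2=n\,\mathrm{var}(X_n)$. Since $f_n\le f_1$, Lemma 4 gives

$$
n\,\mathrm{pr}(X_n>ya_n)\to y^{-2}-1\qquad(0<y<1).
$$

By Fatou's lemma, $nE(X_n^2)/a_n^2\to\infty$. Also $n\{E(X_n)\}^2\le Cn^{2\theta-1}=o(a_n^2)$. Thus $a_n=o(s_n)$.

On the other hand, $s_n^2\le na_n^\epsilon E(f_1^{2-\epsilon})$ for every small $\epsilon>0$. Therefore $s_n=n^{1/2+o(1)}$, and $1/2=\theta-\theta_1/2$.

Since $0\le X_n\le a_n$, Lindeberg's theorem applies to the truncated sum. The discarded part has $L^1$ norm at most $2nE(f_1;f_1>a_n)$, which is $O(a_n)$ by Karamata's theorem. With (S.10), condition (O) follows with limit $N(0,1)$.

*Case $\theta>\theta_2$.* Here $1<\kappa<2$, so $g(2)<g(\kappa)$. By (S.9) with $t=2$,

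$$
\Big\|S_n-\sum_{i=1}^n\{f_1(\xi_i)-\gamma\}\Big\|_2\le Cn^{\theta+g(2)}=o(a_n).
$$

The variables $f_1(\xi_i)$ are nonnegative, independent and identically distributed, and their tail is regularly varying by Lemma 4. Their centered sum divided by $a_n$ therefore converges to the stated stable law (Feller, 1971, Section XVII.5).

Both $n^{\theta-\theta_1}$ and $n^{\theta/2}$ are $o(a_n)$, so (O) holds with $s_n=a_n$. Finally, $E(p_n^{*2})\ge E(p_1^{*2})\ge E(f_1^2)=\infty$. ∎

### S.1.5 Proof of Theorem 3

Put $n'=n+m$ and condition on $\xi_1,\dots,\xi_{n'}$. By the marking theorem, the species seen in the first $n$ samples and those first seen later form independent Poisson processes. Hence $\Delta_{m|n}$ is conditionally independent of $Y$, with conditional law $\mathrm{Poi}(L_{n'}-L_n)$.

For (i), convexity of total variation and (S.3) bound the expected distance by

$$
\frac{\mathrm{var}(L_{n'})^{1/2}+\mathrm{var}(L_n)^{1/2}}{(D_{n'}-D_n)^{1/2}}.
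$$

Since $b_{n'}-b_n=O(1/b_n)$, (S.1) shows that $w(b_{n'})/b_{n'}$ and $w(b_n)/b_n$ have the same order. The bound therefore tends to zero by (P) and (S.4).

For (ii), the upper bound follows from the limit laws for $p_n^*$ and $p_{n'}^*$. For the lower bound, condition (O) at $n'$ gives

$$
\Delta_{m|n}=U_n+Z_n+o_P(s_{n'}),\qquad Z_n=\sum_{i=n+1}^{n'}\{f_{n'}(\xi_i)-E(f_{n'})\},
$$

where $U_n$ is a function of $\xi_1,\dots,\xi_n$. The sum $Z_n$ is independent of $(Y,U_n)$.

The sum $Z_n$ consists of $m$ of the $n'$ independent and identically distributed summands of $S_{n'}$. Let $e^\Psi$ be the limiting characteristic function of $S_{n'}/s_{n'}$, and let $\tau=\lim m/n'>0$. Then the characteristic function of $Z_n/s_{n'}$ tends to $e^{\tau\Psi}$.

This limit is a nondegenerate normal or stable law. Its distribution function is continuous, so the convergence is uniform over intervals. Conditioning on $(Y,U_n)$ shows that any interval of length $o(s_{n'})$ determined by $Y$ has coverage tending to zero. Central Poisson intervals have length $O(D_{n'}^{1/2})=o(s_{n'})$, so they are included. ∎
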